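# A SHORT PROOF OF PONTRYAGIN'S MAXIMUM PRINCIPLE FOR FIXED TIME AND A CLOSED CONVEX TERMINAL SET

Claude

*Autonomous unpublished manuscript*

A short proof is given of the maximum principle and its boundary conditions in the setting of L. I. Rozonoér's Theorem 3. The time interval and the initial point are fixed, the functional is linear in the final state, the terminal set is closed and convex, and the controls are piecewise continuous. The right side of the system and its first derivatives in the state are assumed continuous. The terminal set need not have interior points. The proof consists of one minimization over a cube and one integral identity. A small change covers bounded measurable controls, with the maximum condition holding almost everywhere.

## 1. The Problem with a Convex Terminal Set

On a fixed segment $[T_0,T]$ we consider the system

$$\dot x=f(x,u,t),\qquad x(T_0)=x^0\in\mathbb R^n,\qquad u(t)\in U\subset\mathbb R^r. \tag{1}$$

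The set $U$ is arbitrary. The function $f$ and its Jacobian matrix $f_x$ are continuous on $\mathbb R^n\times\overline U\times[T_0,T]$. A control is *admissible* if it takes values in $U$ and is piecewise continuous, with finite one-sided limits. Controls are taken continuous from the left, as in [1], and continuous at $T_0$.

A vector $c$ and a closed convex set $G\subset\mathbb R^n$ are given. Among the admissible controls whose trajectories exist on $[T_0,T]$ and end in $G$, one that minimizes $S=c\cdot x(T)$ is called *min-optimal*. The problem is *degenerate* if some admissible trajectory ends at a minimum point of $c\cdot x$ on $G$.

### a. Statement of the Principle

Let $u(t)$ be min-optimal, let $x(t)$ be its trajectory, and put $x^1=x(T)$ and $H(x,p,u,t)=p\cdot f(x,u,t)$. For a solution $p(t)$ of the adjoint system

$$\dot p=-f_x(x(t),u(t),t)^{\mathsf T}p, \tag{2}$$

the *maximum condition* at the moment $t$ is

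$$D(t,v)\equiv H(x(t),p(t),v,t)-H(x(t),p(t),u(t),t)\le0\qquad\text{for all }v\in U. \tag{3}$$

**Theorem 1.** *Under the assumptions above, there exist a number $\lambda$ and a vector $b$ satisfying*

$$\lambda\ge0,\qquad \lambda^2+|b|^2=1,\qquad b\cdot(g-x^1)\le0\quad\text{for all }g\in G, \tag{4}$$

*such that the solution of (2) with*

$$p(T)=-\lambda c-b \tag{5}$$

*satisfies (3) at every $t\in[T_0,T]$. In a nondegenerate problem $p(t)$ vanishes nowhere.*

For a control that maximizes $S$, we apply the theorem to $-c$ and change the signs of $p$ and $b$. This gives the minimum condition together with (5), the last inequality in (4) being reversed. Theorem 1 therefore contains Theorem 3 of [1], which is proved there for sets $G$ with interior points.

**Theorem 2.** *Let the admissible controls be instead all bounded measurable functions with values in $U$, and let $u(t)$ be min-optimal in this class. Then the conclusions of Theorem 1 hold, with (3) valid for almost every $t$.*

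Both theorems are classical. Their proofs are given in the Appendix.

### b. Conditions at the Right End

By (4), the vector $a=\lambda c+b=-p(T)$ satisfies $a\cdot(g-x^1)\le0$ on the set $G^-=\{g\in G:\ c\cdot g\le c\cdot x^1\}$. In a nondegenerate problem $a\ne0$, so $a$ defines a supporting hyperplane of $G^-$ at $x^1$. These are the boundary conditions (4) and (5) of [1]. We note three particular cases.

1. If $x^1$ is interior to $G$, then $b=0$ and $p(T)=-c$.
2. If $G$ has a unique supporting hyperplane at $x^1$, then $b$ is a nonnegative multiple of its outer normal. This gives condition (7) of [1].
3. If $G$ is defined by fixing the first $m$ coordinates, then $p_i(T)=-\lambda c_i$ for $i>m$.

The factor $\lambda$ cannot be omitted in the third case. For example, take $\dot x_1=u^2$, $\dot x_2=u$, $|u|\le1$, $x^0=0$, $G=\{x_1=0\}$ and $S=x_2(T)$. The control $u\equiv0$ is optimal, and (3) forces $\lambda=0$.

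### c. Geometric Meaning of the Proof

We ask for a trajectory that ends in $G$ and improves on the optimal value of $S$ by $\varepsilon^3$. This target cannot be reached. We approach it by finitely many needle variations, each confined to its own time cell of length $\varepsilon$, and we charge $\varepsilon$ per unit of needle length.

When the sum of the distance and the charge is least, every needle is much shorter than its cell. Each needle can therefore be lengthened, and lengthening it cannot gain more than it costs. As $\varepsilon\to0$ this statement becomes (3), and the direction from the target to the point attained becomes $(\lambda,b)$.

### d. Relation to Earlier Proofs

The individual devices are known.

- The reduction to finitely many needles by compactness of the multipliers is used by Michel [3], Blot and Yilmaz [4], and Dmitruk and Osmolovskii [5]. In [5] it is attributed to Dubovitskii and Milyutin.
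- The distance to a lowered target comes from Mordukhovich's metric approximations [7]. A small charge for changing the control is the device of Ekeland [8] and Clarke [9]; see also [10].
- Obtaining multipliers from a finite-dimensional penalty is McShane's method [11].
- Identity (7) below is a version of Rozonoér's increment formula [2], written here for two varied controls.

The closest precedent is Arutyunov's proof by a penalty over needle lengths; see [12] and the related paper [13]. These two works are cited from memory. As I recall that proof, it forms an adjoint system for each penalized minimizer and then passes to the limit in these systems.

What is offered here is an arrangement in which the end point is never differentiated at a varied control. The cells shrink with $\varepsilon$, and a needle is lengthened by a finite step, equal to $\varepsilon$ times the distance to the target. The limit $\varepsilon\to0$ then removes the charge and evaluates the difference quotient at the same time. The only adjoint function to which the increment identity is applied is the final one for the given list of needles.

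The simplest earlier proofs known to me for piecewise-continuous controls are [5] and Korytowski's [6]. Even for the present problem, the scheme of [5] requires three things:

1. continuous differentiability of the end point in the needle lengths, obtained from the equations in variations along varied trajectories;
2. an extension of this map to negative lengths;
3. the Lagrange multiplier rule with equality and inequality constraints, which carries the difficulty of meeting the terminal condition exactly.

None of these is used below. Their work is done by the Lemma, which plays the part of strict differentiability at zero, and by squaring one inequality.

The proof also needs no convex cone of variations or separation theorem, in contrast to [1]. It needs no topological fixed point theorem, in contrast to [14], and no variational principle or Lebesgue points, in contrast to [8–10]. The only facts assumed are compactness in Euclidean space, existence and uniqueness for differential equations with a bounded right side that is Lipschitz in $x$, and Gronwall's inequality. The last states that a continuous $w$ with $0\le w(t)\le\alpha+L\int_{T_0}^t w$ satisfies $w\le\alpha e^{L(T-T_0)}$.

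## APPENDIX

### 1°. The Proof of Theorem 1

The pairs $(\lambda,b)$ satisfying (4) form a compact set. By (2) and (5), each $D(t,v)$ is linear in $(\lambda,b)$, so each inequality $D(t,v)\le0$ defines a closed subset. It therefore suffices to satisfy any finite list of inequalities

$$D(t_k,v_k)\le0,\qquad T_0<t_k\le T,\quad v_k\in U\qquad(k=1,\dots,N).$$

The moment $t=T_0$ then follows by continuity. We fix such a list. The $t_k$ need not be distinct.

**The varied controls.** For small $\varepsilon\in(0,\tfrac12]$ the cells $I_k=(t_k-k\varepsilon,\ t_k-k\varepsilon+\varepsilon]$ are disjoint, and their closures lie in $(T_0,T]$. For $\tau\in[0,\varepsilon]^N$, let $u_\tau$ equal $v_k$ on $(t_k-k\varepsilon,\ t_k-k\varepsilon+\tau_k]$ for each $k$, and equal $u$ elsewhere. These controls are admissible. Two of them, $u_\tau$ and $u_\sigma$, differ on a set of length at most $\|\tau-\sigma\|\equiv\sum_k|\tau_k-\sigma_k|$.

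All their values lie in one compact set $V\subset\overline U$. Multiply $f$ by a smooth compactly supported function of $x$ that equals $1$ on an open ball containing the trajectory $x(t)$. Then $f$ and $f_x$ are uniformly continuous on $\mathbb R^n\times V\times[T_0,T]$ and bounded there by a constant $L$. The trajectories $x_\tau$ exist on $[T_0,T]$ and satisfy

$$|x_\tau(t)-x_\sigma(t)|\le2L\|\tau-\sigma\|+L\int_{T_0}^t|x_\tau-x_\sigma|\,dt'.$$

Gronwall's inequality gives

$$|x_\tau(t)-x_\sigma(t)|\le C\|\tau-\sigma\|, \tag{6}$$

with $C$ independent of $\varepsilon$. In particular $|x_\tau(t)-x(t)|\le CN\varepsilon$. For small $\varepsilon$, every $x_\tau$ thus stays in the ball and is a trajectory of the original system.

**Lemma.** *Fix $k$ and a solution $p$ of (2). For each $\varepsilon$ in a sequence tending to zero, let $\tau,\tau'\in[0,\varepsilon]^N$ differ only in that $\tau'_k=\tau_k+h$, where $h>0$. Put $\Delta=x_{\tau'}(T)-x_\tau(T)$. Then $p(T)\cdot\Delta/h\to D(t_k,v_k)$.*

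*Proof.* Write $y=x_\tau$ and $z=x_{\tau'}$. The two controls agree outside an interval $J\subset I_k$ of length $h$, on which $u_\tau=u$ and $u_{\tau'}=v_k$. Also

$$f(z,u_\tau,t)-f(y,u_\tau,t)=A(t)(z-y),\qquad A(t)=\int_0^1f_x\big(y+\theta(z-y),u_\tau,t\big)\,d\theta .$$

Integrating the derivative of $p\cdot(z-y)$ and using (2), we obtain

$$p(T)\cdot\Delta=\int_Jp\cdot\big[f(z,v_k,t)-f(z,u,t)\big]\,dt+\int_{T_0}^Tp\cdot\big[A-f_x(x,u,t)\big](z-y)\,dt. \tag{7}$$

Both $y$ and $z$ tend uniformly to $x$. On $J$ we have $t\to t_k$ and, by continuity from the left, $u(t)\to u(t_k)$, both uniformly. Hence the first integral is $hD(t_k,v_k)+o(h)$.

In the second integral $|z-y|\le Ch$ by (6). The bracket tends uniformly to zero outside the cells, where $u_\tau=u$. On the cells, whose total length is $N\varepsilon$, it is bounded by $2L$. Hence the second integral is $o(h)$. ∎

**The choice of $\lambda$ and $b$.** In $\mathbb R^{n+1}$ put

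$$Y(\tau)=\big(c\cdot x_\tau(T),\ x_\tau(T)\big),\qquad Q=\{(s,g):\ s\le c\cdot x^1-\varepsilon^3,\ g\in G\}.$$

The set $Q$ is closed and convex. Since $u$ is optimal, $Q$ contains no point $Y(\tau)$. Let $\tau$ minimize the continuous function

$$\Phi(\tau)=\operatorname{dist}(Y(\tau),Q)+\varepsilon\|\tau\|$$

on $[0,\varepsilon]^N$. Let $q=(s_\varepsilon,g_\varepsilon)$ be the point of $Q$ nearest to $Y(\tau)$. Write $Y(\tau)-q=\rho\nu$, where $\rho>0$ and $\nu=(\lambda_\varepsilon,b_\varepsilon)$ is a unit vector. From $\Phi(\tau)\le\Phi(0)=\varepsilon^3$ we get

$$\rho\le\varepsilon^3,\qquad\|\tau\|\le\varepsilon^2. \tag{8}$$

Moving from $q$ toward another point $q'\in Q$ cannot bring us closer to $Y(\tau)$, so $\nu\cdot(q'-q)\le0$. Taking $q'=(s_\varepsilon-1,g_\varepsilon)$ and $q'=(s_\varepsilon,g)$, we find

$$\lambda_\varepsilon\ge0,\qquad b_\varepsilon\cdot(g-g_\varepsilon)\le0\quad\text{for all }g\in G.$$

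Choose a sequence $\varepsilon\to0$ along which $(\lambda_\varepsilon,b_\varepsilon)$ converges. Since $|g_\varepsilon-x^1|\le\rho+C\|\tau\|\to0$, the limit $(\lambda,b)$ satisfies (4). Define $p$ by (2) and (5).

**The maximum condition.** Fix $k$, and obtain $\tau'$ from $\tau$ by adding $h=\varepsilon\rho$ to $\tau_k$. By (8), $\tau'_k\le\varepsilon^2+\varepsilon^4\le\varepsilon$, so $\tau'$ lies in the cube. Put $E=Y(\tau')-Y(\tau)=(c\cdot\Delta,\Delta)$. By (6), $|E|=O(h)$ uniformly in $\varepsilon$. The inequality $\Phi(\tau')\ge\Phi(\tau)$ gives

$$|\rho\nu+E|=|Y(\tau')-q|\ \ge\ \operatorname{dist}(Y(\tau'),Q)\ \ge\ \rho-\varepsilon h>0 .$$

Squaring and dividing by $2\rho h$, we obtain

$$-(\lambda_\varepsilon c+b_\varepsilon)\cdot\frac{\Delta}{h}=-\frac{\nu\cdot E}{h}\ \le\ \varepsilon+\frac{|E|^2}{2\rho h}=O(\varepsilon),$$

because $h/\rho=\varepsilon$. The vector $\Delta/h$ is bounded, and $-(\lambda_\varepsilon c+b_\varepsilon)\to p(T)$. By the Lemma, the left side tends to $D(t_k,v_k)$. Thus $D(t_k,v_k)\le0$ for every $k$, as required.

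**Nondegeneracy.** Suppose that $p$ vanishes at some moment. Since (2) is linear, $p(T)=0$, that is, $b=-\lambda c$. Then (4) gives $\lambda>0$ and $c\cdot g\ge c\cdot x^1$ for all $g\in G$, so the problem is degenerate. Theorem 1 is proved.

### 2°. The Proof of Theorem 2

Only the cells have to be chosen differently. Call a moment $t$ *regular* if the set

$$W(t,\varepsilon)=\{t'\in[T_0,T]:\ |t'-t|+|u(t')-u(t)|<\varepsilon\}$$

has positive measure for every $\varepsilon>0$. If $t$ is not regular, then $(t,u(t))$ lies in a ball with rational center and radius whose preimage under $t'\mapsto(t',u(t'))$ is a null set. There are countably many such balls, so almost every $t$ is regular.

By the same compactness argument, it suffices to treat a finite list with regular $t_k$. Given $\varepsilon$, choose $\delta\in(0,\varepsilon]$ with $N\delta\le\operatorname{mes}W(t_k,\varepsilon)$ for all $k$. Select in succession disjoint sets $I_k\subset W(t_k,\varepsilon)$ of measure $\delta$. For $\tau\in[0,\delta]^N$, put $u_\tau=v_k$ on the set

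$$\{t\in I_k:\ \operatorname{mes}(I_k\cap[T_0,t])<\tau_k\},$$

which has measure $\tau_k$, and put $u_\tau=u$ elsewhere.

Estimate (6) is unchanged. So is the proof of the Lemma, with $J$ now a set of measure $h$: the pair $(t,u(t))$ tends to $(t_k,u(t_k))$ uniformly on $I_k$, and the cells have total measure at most $N\varepsilon$.

In the definition of $Q$ replace $\varepsilon^3$ by $\varepsilon^2\delta$, and minimize $\Phi$ on $[0,\delta]^N$. Then (8) becomes $\rho\le\varepsilon^2\delta$ and $\|\tau\|\le\varepsilon\delta$. Hence $\tau_k+h\le(\varepsilon+\varepsilon^3)\delta\le\delta$, so $\tau'$ again lies in the cube. The rest of 1° applies word for word and gives (3) at all regular moments. Theorem 2 is proved.

## LITERATURE CITED

[1] L. I. Rozonoér, "L. S. Pontryagin's maximum principle in optimal system theory. II," Automation and Remote Control 20, 11 (1959).

[2] L. I. Rozonoér, Part I of the same work, Automation and Remote Control 20, 10 (1959).

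[3] P. Michel, "Une démonstration élémentaire du principe du maximum de Pontriaguine," Bull. Math. Économiques 14 (1977).

[4] J. Blot and H. Yilmaz, "On the proof of Michel of the maximum Pontryagin principle," arXiv:1904.01254 (2019).

[5] A. V. Dmitruk and N. P. Osmolovskii, "On the proof of Pontryagin's maximum principle by means of needle variations," J. Math. Sci. 218, 5 (2016); arXiv:1412.2363.

[6] A. Korytowski, "A simple proof of the maximum principle with endpoint constraints," Control and Cybernetics 43, 1 (2014).

[7] B. S. Mordukhovich, "Maximum principle in the problem of time optimal response with nonsmooth constraints," J. Appl. Math. Mech. 40 (1976).

[8] I. Ekeland, "On the variational principle," J. Math. Anal. Appl. 47 (1974).

[9] F. H. Clarke, "The maximum principle under minimal hypotheses," SIAM J. Control Optim. 14 (1976).

[10] L. Bourdin, "Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle," arXiv:1604.04051 (2016).

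[11] E. J. McShane, "The Lagrange multiplier rule," Amer. Math. Monthly 80 (1973).

[12] F. P. Vasil'ev, Numerical Methods for Solving Extremal Problems [in Russian], 2nd ed., Nauka (Moscow, 1988).

[13] A. V. Arutyunov and R. B. Vinter, "A simple 'finite approximations' proof of the Pontryagin maximum principle under reduced differentiability hypotheses," Set-Valued Analysis 12 (2004).

[14] E. R. Avakov and G. G. Magaril-Il'yaev, "Schauder's fixed point theorem and Pontryagin maximum principle," Izv. RAN, Ser. Mat. 88, 6 (2024).
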